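\documentclass[aps,pre,onecolumn,10pt,a4paper,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sol}{\mathcal S}

\begin{document}
\title{Extension of Partial Assignments in Logarithmic-Width Random $K$-SAT\\and a Locality Threshold for Implied Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which partial assignments extend to solutions of random $K$-SAT on $N$ variables. The width satisfies $\sqrt{\ln N}\ll K=O(\ln N)$, and the number of clauses is a fixed fraction $0<\theta<1$ of the first-moment threshold. For every fixed $\beta<1-\theta$, with high probability all partial assignments to $w\le\beta N$ variables obey one dichotomy. Either $O(w/K)$ clauses, found in polynomial time, already rule the assignment out, or it has $2^{(1-\theta)N-w+o(N)}$ extensions. The value $1-\theta$ is sharp: for fixed $1-\theta<\beta<1$, the formula implies a clause of width $\lfloor\beta N\rfloor$ whose smallest implying subformula has $N2^{(1-\beta+o(1))K}$ clauses. In the same regime, the least number of variables that must be fixed to leave a unique solution is $(1-\theta+o(1))N$, and the solution set has VC dimension $(\min\{1/2,1-\theta\}+o(1))N$. The proof follows an overlap-penalized entropy as clauses are added, and restarts whenever one clause threatens to remove too much mass.
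\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Random $K$-SAT of logarithmic width supplies the uniquely satisfiable formulas used in the self-referential construction of Fang et al.~\cite{FLL26}. Zhao~\cite{Zhao26} described its solution space below the satisfiability threshold. For $K=\lceil(1+\varepsilon)\log_2N\rceil$ and normalized density $1/(1+\varepsilon)<\theta<1$, there are $2^{(1-\theta)N+o(N)}$ solutions. Almost all of them are at linear distance from every other solution, while a rare population behaves quite differently.

We study the projections of this set. Suppose that someone inspects the formula, chooses some variables, and assigns them values. When can the choice be completed to a solution? It can fail for a local reason, by falsifying a clause or by making a few clauses contradictory. It could also fail for a global reason, by missing every one of the scattered solutions. The main question is how many variables must be fixed before a global failure becomes possible. Equivalently, how wide must a logical consequence of the formula be if it does not follow from a few clauses?

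\paragraph{Growing-width satisfiability.}
Frieze and Wormald~\cite{FW05} located the satisfiability threshold when $K-\log_2N\to\infty$. Liu, Gao, and Xu~\cite{LGX12} lowered the width to $(1/2+\varepsilon)\log_2N$. The critical solution count is analyzed in~\cite{CF08,FLL26,LZ26}. These moment calculations concern one random formula. Our question concerns exponentially many restrictions of that formula, including restrictions chosen to be atypical.

\paragraph{Partial assignments and local consistency.}
The decimation process~\cite{RS09,CP12} fixes variables according to a uniformly random solution, so an extension exists by construction. Kun and Reyzin~\cite{KR14} study the worst-case complexity of formulas in which all short partial assignments extend. In proof complexity, expansion and closure arguments show that a locally consistent assignment cannot be refuted by small subformulas or narrow derivations~\cite{CS88,BW01,AHI05}. We use a closure of this kind. Such arguments apply equally to unsatisfiable formulas, so they do not produce an extension. The Lov\'asz local lemma does produce solutions, but its standard condition requires $\theta=O(K^{-2})$. We know of no earlier extension criterion that covers all partial assignments of linear size at a fixed $\theta>0$ and large width.

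\paragraph{Phase structure.}
Throughout the paper,
\begin{equation}\label{eq:regime}
 \frac K{\sqrt{\ln N}}\to\infty,\qquad K=O(\ln N),\qquad
 p=2^{-K},\qquad M=\left\lfloor\frac{\theta N\ln2}{-\ln(1-p)}\right\rfloor,
\end{equation}
where $M$ is the number of clauses and $0<\theta<1$ is fixed. This includes the widths of~\cite{Zhao26} for every $\varepsilon>0$, the boundary $K\sim\log_2N$, and a range of sublogarithmic widths. Three phenomena hold with high probability.
\begin{enumerate}
\item \emph{Below $(1-\theta)N$ fixed variables, every obstruction is local.} Fix $\beta<1-\theta$. Each assignment to $w\le\beta N$ variables is either inconsistent with an explicit set of $O(w/K)$ clauses or has $2^{(1-\theta)N-w+o(N)}$ extensions (Theorem~\ref{thm:main}).
\item \emph{Above this value, nonlocal obstructions appear.} Fix $1-\theta<\beta<1$. Some assignment to $\lfloor\beta N\rfloor$ variables has no extension, and $N2^{(1-\beta+o(1))K}$ clauses are needed to rule it out (Theorem~\ref{thm:sharp}). At the width of~\cite{Zhao26}, the worst-case number of clauses needed thus jumps from $O(N/\ln N)$ to nearly $N^{1+\theta(1+\varepsilon)}$ or more.
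\item \emph{Two extremal projection statistics have exact limits.} The least number of fixed variables that leaves a unique solution is $(1-\theta+o(1))N$. The largest set of variables on which solutions take all possible values has size $(\min\{1/2,1-\theta\}+o(1))N$ (Corollary~\ref{cor:clues} and Theorem~\ref{thm:vc}).
\end{enumerate}

\paragraph{Physical interpretation.}
Each fixed variable costs one bit of entropy, up to a total error $o(N)$. This holds however the variables and values are chosen, provided they create no local contradiction and leave positive entropy. Distances in the solution space separate typical from exceptional solutions~\cite{Zhao26}. Extension counts, at exponential order, have no exceptional population.

Section~\ref{sec:model} defines the observables and states the local estimates. Section~\ref{sec:wide} contains the main argument. Section~\ref{sec:threshold} proves the threshold, and Section~\ref{sec:cons} derives its consequences. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and their limits.

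\section{Random ensemble, observables, and local structure}\label{sec:model}
\subsection{Extensions, reasons, and wide assignments}
The formula $F$ has $M$ independent clause slots. Each holds a uniform ordered $K$-tuple of literals on distinct variables. Assignments are points of $\{\pm1\}^N$, the solution set is $\Sol(F)$, and $X=|\Sol(F)|$. Write $H(x)=-x\ln x-(1-x)\ln(1-x)$. With high probability means with probability tending to one, all stated parameters being fixed. Inequalities are asserted for large $N$. From~\eqref{eq:regime},
\begin{equation}\label{eq:basic}
 (\theta\ln2-o(1))N\le Mp\le\theta N\ln2,\qquad
 \ln M=o(K^2),\qquad \E X\le2^{(1-\theta)N+1}.
\end{equation}

A partial assignment $z$ gives values to a set $S$ of $|z|$ variables. Let $X(z)$ count the solutions that agree with $z$. We say that $z$ \emph{extends} if $X(z)>0$. It is \emph{consistent} with a subformula $G$ if some solution of $G$ agrees with it.

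Clauses never contain complementary literals. Thus $F$ implies a clause $B$ exactly when the partial assignment falsifying $B$ does not extend. A \emph{reason} for $B$ is a set of slots whose clauses imply $B$, and $r_F(B)$ is the least size of a reason. An implied clause is \emph{prime} if no proper subclause is implied.

The \emph{residual} of a clause not satisfied by $z$ consists of its literals outside $S$. We call $z$ \emph{$\gamma$-wide} if every residual has at least $\gamma K$ literals. The \emph{weight} of a clause of width $k$ is $2^{-k}$, and the weight of a family is the sum of its weights. Two assignments on $n$ variables at Hamming distance $d$ both falsify a uniform $k$-clause with probability
\begin{equation}\label{eq:pair}
 2^{-k}\binom{n-d}k\Big/\binom nk\le2^{-k}(1-d/n)^k.
\end{equation}

\subsection{Matching and closure estimates}
Put
\[
 T=\lceil N/K^{3/2}\rceil.
\]
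A family of clauses is \emph{matchable} if, in every subfamily of at most $T$ members, one can choose two variables from each member so that all chosen variables are distinct.

\begin{lemma}[Matching]\label{lem:match}
Fix $\lambda>0$. With high probability, every family of subclauses taken from distinct slots of $F$, each of width at least $\lambda K$, is matchable.
\end{lemma}

Given $z$ with domain $S$ and $0<\gamma<1/2$, define its \emph{closure} as follows. Start with $R=\varnothing$. As long as some untaken slot is not satisfied by $z$ and has fewer than $\gamma K$ variables outside $S\cup R$, take the first such slot and add those variables to $R$. Let $G_\gamma(z)$ be the set of slots taken. At the end,
\begin{equation}\label{eq:R}
 |R|\le\gamma K\,|G_\gamma(z)|,
\end{equation}
and all variables of $G_\gamma(z)$ lie in $S\cup R$. The procedure takes polynomial time.

\begin{lemma}[Small closure]\label{lem:closure}
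Fix $0<\beta<1$ and put $D=6+8/\ln(2/(1+\beta))$. Fix $0<\gamma\le(1-\beta)/(8D)$. With high probability, $|G_\gamma(z)|\le D|z|/K$ for every $z$ with $|z|\le\beta N$.
\end{lemma}

Both lemmas are first-moment expansion estimates in the manner of~\cite{CS88}. They are proved in Appendix~\ref{app:local}.

\section{Extension of wide partial assignments}\label{sec:wide}
To treat all partial assignments by a union bound, we need a failure probability below $3^{-N}$ for each residual formula. Satisfiability itself need not be this likely, since $2^k$ residuals of width $k$ may fall on the same $k$ variables. We therefore bound the probability that a residual formula has few solutions \emph{and} satisfies a matching condition. Lemma~\ref{lem:match} verifies that condition for all residual formulas at once.

\subsection{An overlap-penalized entropy}
Fix $0<\gamma<1/2$ and $0<\delta<1$, and work on $\{\pm1\}^n$ with $\theta N\le n\le N$. Choose $0<b<1/2$ with $H(b)\le\delta/2$, and set
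\[
 k_0=\lfloor\gamma K/2\rfloor,\qquad h=(3/4)^{k_0/2}.
\]
Because $K=O(\ln N)$, we can fix $c>0$ so small that $\Omega=2^{cK}$ satisfies
\begin{equation}\label{eq:Omega}
 \Omega^4\le\sqrt N,\qquad 8\Omega^4h\le1,\qquad 8\Omega^4(1-b)^{\gamma K}\le1.
\end{equation}
Put $\kappa=\Omega^{-2}$ and $\Lambda=\Omega^3$. All estimates below are uniform in $n$.

For a probability measure $\nu$ with mean vector $\bar\nu$, Jensen's inequality gives
\begin{equation}\label{eq:Q}
 Q(\nu):=\sum_{s,t}\nu(s)\nu(t)e^{\kappa\langle s,t\rangle}
 \ge e^{\kappa\|\bar\nu\|_2^2}\ge1.
\end{equation}
For a nonzero function $f:\{\pm1\}^n\to[0,1]$, let $|f|=\sum_sf(s)$ and
\begin{equation}\label{eq:Psi}
 \Psi(f)=\ln|f|-\Lambda\ln Q(f/|f|)
 =(1+2\Lambda)\ln|f|-\Lambda\ln\sum_{s,t}f(s)f(t)e^{\kappa\langle s,t\rangle}.
\end{equation}
Define $\Phi(A)$ as the maximum of $\Psi(f)$ over such $f$ supported in $A$, with $\Phi(\varnothing)=-\infty$. The maximum is attained: scaling $f$ up increases $\Psi$, so we may restrict to the compact set where $\max f=1$. The function $\Phi$ is increasing in $A$, and $\Phi(A)\le\ln|A|$.

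Reweighting solutions to remove their common bias is an idea of Achlioptas and Peres~\cite{AP04}. Subag~\cite{Sub24} used overlap restrictions to strengthen concentration in spin glasses. Here the weight is chosen by optimization, and it is chosen again after every clause.

For each nonempty $A$, fix one maximizer $f$ and write $\nu_A=f/|f|$. Call $A$ \emph{rich} if $\Phi(A)\ge\delta N$. Since $\Phi(A)\le\ln|f|\le N$, a rich set satisfies
\begin{equation}\label{eq:rich}
 \max_s\nu_A(s)\le e^{-\delta N},\qquad \ln Q(\nu_A)\le N/\Lambda.
\end{equation}

\begin{lemma}[Initial value]\label{lem:initial}
If $A$ is the solution set of a matchable family of at most $T$ clauses, then $\Phi(A)\ge n\ln2-\delta N$.
\end{lemma}
\begin{proof}
Choose two literals in each clause, all on distinct variables. Let $f$ be the indicator that exactly one literal of each pair is true. Then $f$ is supported in $A$ and $|f|\ge2^{n-T}$. For independent $s,t$ with law $f/|f|$, the overlap $\langle s,t\rangle$ is a sum of independent uniform signs, with coefficient two for each pair and one for each other variable. The squared coefficients sum to at most $2n$, so $Q(f/|f|)\le e^{\kappa^2n}$. Hence $\Phi(A)\ge(n-T)\ln2-N/\Omega$, and $T=o(N)$.
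\end{proof}

\subsection{The cost of one clause}
For an ordered clause of width at least $\gamma K$, call its first $k_0$ literals the \emph{head} and its next $k_0$ literals the \emph{tail}. Any further literals belong to neither. The clause is \emph{heavy} for a rich set $A$ if the assignments falsifying its tail have $\nu_A$-mass greater than $h$.

\begin{lemma}[Heavy clauses are rare]\label{lem:heavy}
There is a constant $c_1>0$ with the following property. Let $A$ be rich and let $C$ be a uniform clause of width $k\in[\gamma K,K]$. Conditional on all literals of $C$ outside its tail, $C$ is heavy for $A$ with probability at most $e^{-c_1K^2}$.
\end{lemma}
\begin{proof}
Expose the tail one literal at a time. Suppose that the assignments falsifying the tail literals exposed so far have $\nu_A$-mass greater than $h$. Let $\mu$ be $\nu_A$ conditioned on this set. Then $\mu\le\nu_A/h$, so~\eqref{eq:Q}, \eqref{eq:rich}, and~\eqref{eq:Omega} give
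\[
 \kappa\|\bar\mu\|_2^2\le\ln Q(\mu)\le N/\Lambda+2\ln(1/h)\le2N/\Lambda.
\]
Thus $\|\bar\mu\|_2^2\le2N/\Omega$, and at most $8N/\Omega$ variables $v$ have $|\bar\mu_v|>1/2$. Call the next literal \emph{biased} if its variable is one of these. Once the mass is at most $h$, no further literal is called biased. The next variable is uniform among at least $n-K\ge\theta N/2$ candidates. Each literal is therefore biased with conditional probability at most $16/(\theta\Omega)\le\Omega^{-1/2}$.

If $C$ is heavy, the mass stays above $h$ throughout the exposure. Each unbiased literal then multiplies it by at most $3/4$. By the definition of $h$, at least $k_0/2$ literals are biased. This has probability at most $2^{k_0}\Omega^{-k_0/4}\le e^{-c_1K^2}$.
\end{proof}

If $A$ is rich and $C$ is not heavy for $A$, put
\[
 \Delta(A,C)=\Phi(A)-\Phi(A\cap\Sol(C)).
\]
In all other cases put $\Delta(A,C)=0$.

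\begin{lemma}[Other clauses cost their weight]\label{lem:step}
For every $A$ and a uniform clause $C$ of width $k\in[\gamma K,K]$,
\[
 0\le\Delta(A,C)\le\Omega^{-1},\qquad
 \E\Delta(A,C)\le(1+\Omega^{-1})2^{-k}.
\]
\end{lemma}
\begin{proof}
We may assume that $A$ is rich. Let $f$ be its maximizer and $\nu=\nu_A$. Define the symmetric probability measure
\[
 \pi(s,t)=\nu(s)\nu(t)e^{\kappa\langle s,t\rangle}/Q(\nu),
\]
and let $\pi_1$ be its marginal. A positive value $f(s)$ can always be decreased. Maximality and~\eqref{eq:Psi} therefore give
\[
 \tilde\nu(s):=(1+2\Lambda)\nu(s)-2\Lambda\pi_1(s)
 =f(s)\frac{\partial\Psi}{\partial f(s)}\ge0.
\]
So $\tilde\nu$ is a probability measure, $\tilde\nu\le3\Lambda\nu$, and $\pi_1\le2\nu$.

Let $V$ be the set of assignments falsifying $C$. If $C$ is not heavy, then $\nu(V)\le h\le1/2$. Use $f\mathbf1_{V^c}$ as a trial function for $A\cap\Sol(C)$. This gives
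\begin{align}
 \Delta(A,C)&\le-(1+2\Lambda)\ln(1-\nu(V))
   +\Lambda\ln\bigl(1-2\pi_1(V)+\pi(V\times V)\bigr)\notag\\
 &\le\tilde\nu(V)+3\Lambda\nu(V)^2+\Lambda\pi(V\times V),\label{eq:step}
\end{align}
where we used $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$ and $\ln(1+y)\le y$. The last expression is at most $8\Lambda h\le\Omega^{-1}$. Monotonicity of $\Phi$ gives $\Delta\ge0$.

The expression in~\eqref{eq:step} is nonnegative, so it also bounds $\Delta=0$ when $C$ is heavy. Every assignment falsifies $C$ with probability $2^{-k}$, and hence $\E\tilde\nu(V)=2^{-k}$. By~\eqref{eq:rich}, pairs at distance less than $bn$ have $\nu\otimes\nu$-mass at most $e^{H(b)n-\delta N}\le e^{-\delta N/2}$. Since $\pi\le e^{\kappa N}\nu\otimes\nu$, their $\pi$-mass is at most $e^{-\delta N/3}$. Equation~\eqref{eq:pair} now yields
\[
 \E\Delta(A,C)\le2^{-k}\left[1+4\Lambda\left((1-b)^{\gamma K}+e^{-\delta N/3}\right)\right].
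\]
The bracket is at most $1+\Omega^{-1}$ by~\eqref{eq:Omega}.
\end{proof}

\subsection{Restarting at heavy clauses}
We add the clauses in order. When a heavy clause is met, we replace it by its head, move it to the front, and start again. The head implies the clause, and later runs never read its tail. This lets us charge every restart to fresh randomness, by reading the restarts in reverse order. The argument is in the spirit of Moser's entropy compression~\cite{Mos09}.

\begin{proposition}[Clauses of prescribed widths]\label{prop:mixed}
Let $C_1,\dots,C_m$, with $m\le M$, be independent uniform ordered clauses on $n$ variables, where $\theta N\le n\le N$. Suppose that their prescribed widths $k_i\in[\gamma K,K]$ satisfy
\[
 W:=\sum_i2^{-k_i}\le n\ln2-3\delta N.
\]
Then the probability that the heads are matchable and the formula has fewer than $\exp(n\ln2-W-2\delta N)$ solutions is at most $2e^{-2N}$.
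\end{proposition}
\begin{proof}
For $I\subseteq[m]$ and $0\le i\le m$, let $A_i^I$ be the set of assignments satisfying
\[
 \text{the head of $C_j$ for all }j\in I,\qquad
 \text{and }C_j\text{ for all }j\le i\text{ with }j\notin I.
\]
Say that $i\notin I$ \emph{interrupts} $I$ if $A_{i-1}^I$ is rich and $C_i$ is heavy for it. A \emph{restart sequence} is a sequence of distinct indices $i_1,i_2,\dots$ in which each $i_a$ interrupts $\{i_1,\dots,i_{a-1}\}$. We exclude two events.

\emph{A restart sequence of length $T$.} Fix distinct $i_1,\dots,i_T$, and write $A^{(a)}=A_{i_a-1}^{\{i_1,\dots,i_{a-1}\}}$. This set uses only the heads of $C_{i_1},\dots,C_{i_{a-1}}$, and it does not use $C_{i_a}$. Expose all literals except the tails of the $T$ chosen clauses. Then expose those tails in the order $a=T,T-1,\dots,1$. Just before the tail of $C_{i_a}$ is exposed, $A^{(a)}$ is known. Just after, we know whether $i_a$ interrupts $\{i_1,\dots,i_{a-1}\}$. By Lemma~\ref{lem:heavy}, each interruption has conditional probability at most $e^{-c_1K^2}$. So a restart sequence of length $T$ exists with probability at most
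\begin{equation}\label{eq:restart}
 M^Te^{-c_1K^2T}\le e^{-c_1K^2T/2}\le e^{-2N}.
\end{equation}
Here we used $\ln M=o(K^2)$ and $K^2T\ge N\sqrt K$.

\emph{An expensive run.} Fix $I$ with $|I|\le T$, and put $Z_I=\sum_{i\notin I}\Delta(A_{i-1}^I,C_i)$. Expose the heads indexed by $I$, and then the clauses outside $I$ in order. Each $C_i$ with $i\notin I$ is independent of the earlier exposures, which determine $A_{i-1}^I$. Lemma~\ref{lem:step} and the inequality $e^y\le1+y+y^2$ on $[0,1]$ give
\[
 \E e^{\sqrt\Omega Z_I}
 \le\exp\left\{\sqrt\Omega\,(1+\Omega^{-1/2})(1+\Omega^{-1})W\right\}.
\]
Since $W\le N$, Markov's inequality gives $\Pp(Z_I>W+\delta N)\le e^{-\sqrt\Omega\,\delta N/2}$. There are at most $(eM/T)^T=e^{O(KT)}=e^{o(N)}$ choices of $I$. Except with probability $e^{-2N}$, all of them satisfy $Z_I\le W+\delta N$.

Suppose that neither event occurs and that the heads are matchable. Take a restart sequence of maximum length, possibly empty, and let $I$ be its set of indices. Then $|I|<T$ and no index interrupts $I$. By Lemma~\ref{lem:initial}, $\Phi(A_0^I)\ge n\ln2-\delta N$, so $A_0^I$ is rich. As long as $A_{i-1}^I$ is rich, the next clause $C_i$ with $i\notin I$ is not heavy, and $\Phi$ drops by exactly $\Delta(A_{i-1}^I,C_i)$. Induction on $i$ gives
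\[
 \Phi(A_i^I)\ge n\ln2-\delta N-Z_I\ge n\ln2-W-2\delta N\ge\delta N
\]
for all $i\le m$. Every point of $A_m^I$ satisfies all the clauses, and $|A_m^I|\ge e^{\Phi(A_m^I)}$.
\end{proof}

\subsection{All wide assignments at once}
\begin{theorem}[Wide assignments extend]\label{thm:wide}
Assume~\eqref{eq:regime}. Fix $0<\beta<1-\theta$, $0<\gamma<1/2$, and $\zeta>0$. With high probability, every $\gamma$-wide $z$ with $|z|\le\beta N$ satisfies
\[
 X(z)\ge2^{(1-\theta-\zeta)N-|z|}.
\]
\end{theorem}
\begin{proof}
Choose $\delta>0$ with $4\delta\le(1-\theta-\beta)\ln2$ and $3\delta\le\zeta\ln2$. Fix $z$ with domain $S$ of size at most $\beta N$, and put $n=N-|S|$. In every slot, expose the literals on $S$ and their positions. This determines which slots are not satisfied by $z$, and the widths of their residuals. Let $F_z$ consist of the residuals of width at least $\gamma K$. Conditionally, they are independent uniform ordered clauses on the other $n$ variables.

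The weight $W$ of $F_z$ is a sum of $M$ independent terms in $[0,2^{-\gamma K}]$. The weight of a residual is the conditional probability that a fixed completion of $z$ falsifies its slot, so each term has mean at most $p$. Bernstein's inequality gives
\[
 \Pp(W>\theta N\ln2+\delta N)\le\exp(-\delta^2N2^{\gamma K}/3)\le e^{-2N}.
\]
Outside this event $W\le n\ln2-3\delta N$, and Proposition~\ref{prop:mixed} applies. Thus, except with probability $3e^{-2N}$, either the heads of $F_z$ are not matchable or
\[
 |\Sol(F_z)|\ge\exp(n\ln2-\theta N\ln2-3\delta N)\ge2^{(1-\theta-\zeta)N-|z|}.
\]
There are at most $3^N$ choices of $z$, so with high probability this alternative holds for all of them. By Lemma~\ref{lem:match} with $\lambda=\gamma/3$, with high probability the heads of every $F_z$ are matchable. Finally, if $z$ is $\gamma$-wide, then $F_z$ contains all residuals and $X(z)=|\Sol(F_z)|$.
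\end{proof}

\section{The locality threshold}\label{sec:threshold}
\subsection{Below the threshold every obstruction is local}
\begin{theorem}[Local-to-global extension]\label{thm:main}
Assume~\eqref{eq:regime}, and fix $0<\beta<1-\theta$. There are constants $D=D(\beta)$ and $\gamma=\gamma(\beta,\theta)>0$ such that, for every fixed $\zeta>0$, the following hold with high probability for all $z$ with $|z|\le\beta N$ simultaneously.
\begin{enumerate}
\item[(a)] The closure $G_\gamma(z)$ has at most $D|z|/K$ clauses, and $z$ extends if and only if it is consistent with $G_\gamma(z)$.
\item[(b)] If $z$ extends, then $\bigl|\log_2X(z)-((1-\theta)N-|z|)\bigr|\le\zeta N$.
\end{enumerate}
In particular, every implied clause $B$ of width $w\le\beta N$ has $r_F(B)\le Dw/K$.
\end{theorem}
\begin{proof}
Take $D$ from Lemma~\ref{lem:closure}, and any $\gamma$ allowed there with $\beta+\gamma D<1-\theta$. That lemma gives the size bound. If $z$ extends, it is consistent with every subformula.

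Conversely, suppose that $z$ is consistent with $G_\gamma(z)$. Assign the variables of $R$ so as to satisfy $G_\gamma(z)$, and call the enlarged assignment $z'$. By~\eqref{eq:R}, $|z'|\le|z|+\gamma DN$. A slot not satisfied by $z'$ is not satisfied by $z$ and was not taken. It therefore has at least $\gamma K$ variables outside $S\cup R$. So $z'$ is $\gamma$-wide. Theorem~\ref{thm:wide}, with parameters $\beta+\gamma D$ and $\zeta/2$, gives
\[
 X(z)\ge X(z')\ge2^{(1-\theta-\zeta/2-\gamma D)N-|z|}>0.
\]
This proves (a). The same argument with a smaller $\gamma$, chosen so that $\gamma D\le\zeta/2$, proves the lower bound in (b).

For the upper bound, put $r=\lceil2/\zeta\rceil$ and choose $0<x<1/2$ with $H(x)<\zeta\ln2$. Fix $z$. Let $Y$ count ordered $r$-tuples of its extensions with all pairwise distances at least $xN$. By~\eqref{eq:pair} and Bonferroni's inequality, a random clause is falsified by some member of such a tuple with probability at least $p(r-r^2(1-x)^K)$. Hence
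\[
 \E Y\le2^{r((1-\theta)N-|z|)+o(N)}.
\]
Suppose that $X(z)\ge2^{(1-\theta+\zeta)N-|z|}$, which is at least $2^{\zeta N}$. Choosing the members of a tuple one at a time gives $Y\ge(X(z)-re^{H(x)N})^r\ge(X(z)/2)^r$. By Markov's inequality this has probability at most $2^{-r\zeta N+o(N)}\le4^{-N+o(N)}$. A union bound over $z$ finishes the proof.
\end{proof}

The order $w/K$ is best possible for every prime implied clause. All of its variables must occur in any reason, so $r_F(B)\ge w/K$.

\begin{corollary}[Deciding extension]\label{cor:algorithm}
Under the hypotheses of Theorem~\ref{thm:main}, there is a deterministic algorithm that, with high probability over $F$, correctly decides for every $z$ with $|z|\le\beta N$ whether $z$ extends, in time $2^{O(|z|/K)}N^{O(1)}=2^{o(N)}$.
\end{corollary}
\begin{proof}
Compute $G_\gamma(z)$. Count the completions of $z$ that satisfy it by inclusion--exclusion over its subsets.
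\end{proof}

The algorithm decides whether an extension exists. It does not find one.

\subsection{Above the threshold nonlocal obstructions appear}
We need a criterion for satisfiability that holds for all subfamilies of small weight.

\begin{lemma}[Light families]\label{lem:light}
Fix $\gamma,\xi>0$. With high probability, every family of subclauses taken from distinct slots of $F$, with all widths at least $\gamma K$ and total weight at most $N2^{-\xi K}$, is satisfiable.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:match} with $\lambda=\min\{\gamma/2,\xi/4\}$. The \emph{load} of a variable is the total weight of the members containing it. Let $U$ be the set of variables with load above $2^{-\xi K/2}$. Then $|U|\le KN2^{-\xi K/2}<2T$.

Consider the members having at least $\lambda K$ variables in $U$. Their restrictions to $U$ are matchable. There are fewer than $T$ of them, since $T$ of them would supply $2T$ distinct variables of $U$. So an assignment to $U$ satisfies them all.

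Delete the literals on $U$ from every other member. These clauses stay nonempty, and every load is now at most $2^{\lambda K-\xi K/2}\le2^{-\xi K/4}$. Under a uniform assignment, the falsification probabilities of a clause and of all clauses sharing a variable with it sum to at most $K2^{-\xi K/4}\le1/4$. Under this condition the asymmetric Lov\'asz local lemma~\cite{MR02} gives an assignment outside $U$ that falsifies none of them.
\end{proof}

\begin{theorem}[Nonlocal implied clauses]\label{thm:sharp}
Assume~\eqref{eq:regime}. Fix $1-\theta<\beta<1$ and $0<\zeta<1-\beta$. With high probability, $F$ implies a clause $B$ of width $\lfloor\beta N\rfloor$ with
\[
 N2^{(1-\beta-\zeta)K}<r_F(B)\le N2^{(1-\beta+\zeta)K}.
\]
\end{theorem}
\begin{proof}
Put $\alpha=1-\beta<\theta$ and $\gamma=\alpha^2/8$. Let $S$ be the first $\lfloor\beta N\rfloor$ variables, and let $k_i$ count the variables of slot $i$ outside $S$. Hoeffding's inequality for sampling without replacement gives $\Pp(|k_i-\alpha K|\ge xK)\le2e^{-x^2K}$ for fixed $x>0$. Call slot $i$ \emph{narrow} if $k_i<\gamma K$ and \emph{central} if $|k_i-\alpha K|\le\zeta K/2$. No slot is both.

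The restrictions to $S$ of the narrow slots have expected total weight at most
\[
 Mp2^{\gamma K}\cdot2e^{-\alpha^2K/4}\le2Ne^{-\alpha^2K/8}.
\]
By Markov's inequality, there is a fixed $\xi>0$ such that, with high probability, this weight is at most $N2^{-\xi K}$ and at most $M2^{-\xi K}$ slots are not central. Lemma~\ref{lem:light} then gives an assignment to $S$ satisfying every narrow slot. Let $z$ be the first such assignment in lexicographic order, and let $B$ be the clause on $S$ that $z$ falsifies.

Condition on the variables of all slots and on the signs of the narrow slots. This determines $z$, and the other signs remain uniform. The expected number of completions of $z$ satisfying every central slot is at most
\[
 2^{N-|S|}(1-p)^{(1-o(1))M}=2^{(\alpha-\theta+o(1))N}=o(1).
\]
So, with high probability, the central slots not satisfied by $z$ form a reason for $B$. Their expected number is at most $Mp2^{(\alpha+\zeta/2)K}$. Markov's inequality gives the upper bound.

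Each slot that is not narrow contributes expected residual weight $p$. With high probability, the residuals of all noncentral slots therefore have total weight at most $N2^{-\xi K/2}$. Now take any set of at most $N2^{(\alpha-\zeta)K}$ slots. The residuals of its central slots have total weight at most $N2^{-\zeta K/2}$. All residuals have width at least $\gamma K$, because $z$ satisfies the narrow slots. Lemma~\ref{lem:light}, with exponent $\min\{\xi,\zeta\}/3$, shows that $z$ is consistent with the chosen slots. They are not a reason for $B$.
\end{proof}

\section{Clues, free sets, and short implied clauses}\label{sec:cons}
All statements in this section assume~\eqref{eq:regime}. By~\eqref{eq:basic} and Theorem~\ref{thm:main}, with high probability $1\le X\le N2^{(1-\theta)N}$.

\subsection{The least number of clues}
\begin{corollary}[Clues for uniqueness]\label{cor:clues}
$N^{-1}\min\{|z|:X(z)=1\}\to1-\theta$ in probability.
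\end{corollary}
\begin{proof}
Fix $\beta<1-\theta$ and $0<\zeta<1-\theta-\beta$. By Theorem~\ref{thm:main}(b), no $z$ with $|z|\le\beta N$ has $X(z)=1$. For the other direction, start from the empty assignment. While at least two extensions remain, choose a variable on which they differ and give it a least frequent value. This reaches one extension within $\log_2X$ steps.
\end{proof}

\subsection{Typical and extreme free sets}
Call a set $S$ of variables \emph{free} if all $2^{|S|}$ assignments to it extend. The largest size of a free set is the VC dimension of $\Sol(F)$. From the solution count alone, the Sauer--Shelah lemma~\cite{Sau72,She72} gives a free set of size $(x+o(1))N$, where $H(x)=(1-\theta)\ln2$ and $x<1/2$. The true value is larger.

\begin{theorem}[Free sets]\label{thm:vc}
The VC dimension of $\Sol(F)$, divided by $N$, converges in probability to $\min\{1/2,1-\theta\}$.

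Suppose also that $K/\log_2N\to a\in(0,\infty)$, and put $\beta_*=\min\{2^{-1-1/a},1-\theta\}$. For fixed $0<\beta<1$, a prescribed set of $\lfloor\beta N\rfloor$ variables is free with high probability if $\beta<\beta_*$, and with high probability is not free if $\beta>\beta_*$.
\end{theorem}
\begin{proof}
A free set has at most $\log_2X$ elements, and it cannot contain all variables of a slot. For fixed $0<\zeta<1/2$, a given set of at least $(1/2+\zeta)N$ variables contains a given slot with probability at least $p(1+\zeta)^K$. It contains no slot with probability at most $\exp(-Mp(1+\zeta)^K)=o(2^{-N})$. A union bound gives the upper bound on the VC dimension.

Let $S_0$ be a prescribed set of $\lfloor\beta N\rfloor$ variables. Call a slot narrow if it has fewer than $\gamma K$ variables outside $S_0$. This has probability at most
\[
 \sum_{i<\gamma K}\binom Ki\beta^{K-i}\le\beta_\gamma^K,
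 \qquad\beta_\gamma=e^{H(\gamma)}\beta^{1-\gamma},
\]
and $\beta_\gamma\to\beta$ as $\gamma\to0$. If $\beta<\min\{1/2,1-\theta\}$, choose $\gamma$ with $\beta_\gamma<1/2$. The expected number of variables in narrow slots is at most $KN(2\beta_\gamma)^K=o(N)$. Remove them from $S_0$ to obtain $S$. Every slot has at least $\gamma K$ variables outside $S$, so every assignment to $S$ is $\gamma$-wide. By Theorem~\ref{thm:wide}, $S$ is free. This proves the first assertion.

If $K/\log_2N\to a$, then $M^{-1/K}\to2^{-1-1/a}$. For $\beta<\beta_*$ we can choose $\gamma$ with $M\beta_\gamma^K\to0$. With high probability there is then no narrow slot, and $S_0$ itself is free. For $\beta>2^{-1-1/a}$, the number of slots inside $S_0$ is binomial with mean $M(\beta-o(1))^K\to\infty$, so $S_0$ is not free. For $\beta>1-\theta$, there are too few solutions.
\end{proof}

\subsection{Recovering the formula from its solutions}
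\begin{corollary}[Short prime clauses]\label{cor:short}
Fix $L\ge2$. With high probability, every prime implied clause $B$ of width $w\le LK$ satisfies $w=Kr_F(B)-O(1)$. Moreover, the prime implied clauses of width at most $3K/2$ are exactly the clauses of $F$.
\end{corollary}
\begin{proof}
Two slots share at least $J$ variables with probability at most $(K^2/N)^J$. As $M=N^{O(1)}$, for a large constant $J$ no two slots do so, with high probability. Let $G$ be a smallest reason for $B$, with $m$ slots. Theorem~\ref{thm:main} gives $1\le m\le DL$. Since $B$ is prime, $w\le mK$.

A variable occurring in exactly one slot of $G$ must occur in $B$. Otherwise it could be set to satisfy that slot, and the slot could be dropped from the reason. Hence $w\ge m(K-(m-1)J)$, which proves the first assertion. If $w\le3K/2$, then $m=1$ and $B$ is a clause of $F$. Conversely, each clause of $F$ contains a prime implied clause. By what was just shown, that clause has width $K$, so the two coincide.
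\end{proof}

\section{Discussion: projections, isolation, and blocking}\label{sec:discussion}
\subsection{Isolation does not identify a solution}
In the isolation regime of~\cite{Zhao26}, a typical solution is the only one in a ball of linear radius. One might expect some solutions to be identifiable from few well-chosen coordinates, since there are exponentially many choices to try. Theorem~\ref{thm:main} excludes this. For fixed $\beta<1-\theta$, every solution agrees with exponentially many others on every set of at most $\beta N$ coordinates.

The self-referential construction~\cite{FLL26} starts from a uniquely satisfiable formula. Corollary~\ref{cor:clues} gives the cost of producing one from a subcritical formula by fixing variables. Luo and Xu~\cite{LX26} observe that blocking by one clause needs less: the retained solutions only have to agree on the variables of that clause. By Theorem~\ref{thm:main}, whenever an assignment to $w\le\beta N$ variables forces the value of another variable, $O(w/K)$ clauses already force it.

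\subsection{Comparison with constant width}
Our proof does not cover constant $K$. The lower bound $K\gg\sqrt{\ln N}$ is used only in~\eqref{eq:restart}, where the rarity $e^{-c_1K^2}$ of a heavy clause must pay for naming one of $M$ slots. The other steps need only $K\to\infty$ and $K=O(\ln N)$. At constant width, Lemma~\ref{lem:heavy} would allow linearly many heavy clauses in every run, and a different treatment of them would be needed.

\section{Conclusion}\label{sec:conclusion}
For $\sqrt{\ln N}\ll K=O(\ln N)$ and fixed $0<\theta<1$, the entropy $1-\theta$ per variable is also the threshold width fraction for nonlocal logical consequences. Below it, every implied clause of width $w$ follows from $O(w/K)$ clauses, and every extendable partial assignment has the expected number of extensions to exponential order. Above it, some implied clauses require a superlinear number of clauses. The extension theorem also determines the least number of clues and the VC dimension of the solution set.

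It remains open whether the same picture holds at large constant width, how far the exact transition lies from $(1-\theta)N$, and how large the smallest reason can be above the threshold.

\section*{Data availability}
No data were generated or used.

\appendix
\section{Matching and closure}\label{app:local}
\begin{proof}[Proof of Lemma~\ref{lem:match}]
Apply Hall's theorem to two copies of each member. If a family is not matchable, then for some $1\le m\le T$ there are $m$ slots and a set of $2m$ variables containing at least $\lambda K$ variables of each slot. Using $M\le N2^K$, the expected number of such configurations is at most
\[
 \binom N{2m}\binom Mm\left[2^K\left(\frac{2m}N\right)^{\lambda K}\right]^m
 \le\left[2e^34^K\left(\frac{2m}N\right)^{\lambda K-3}\right]^m.
\]
Since $T/N\to0$ and $K\to\infty$, the last bracket tends to zero uniformly in $m\le T$. The sum over $m$ is $o(1)$.
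\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Write $w=|z|$. If $w<K/2$, no slot is taken. Let $w\ge K/2$, and suppose that more than $Dw/K$ slots are taken. Stop the procedure after $m=\lceil Dw/K\rceil\le2Dw/K$ slots, at which point $|R|\le2\gamma Dw$. Every literal of these slots is either falsified by $z$ or lies on a variable of $R$. All of them therefore belong to a set of $u=\lfloor(1+4\gamma D)w\rfloor$ literals. The choice of $\gamma$ gives
\[
 w\le u\le\min\{2w,(1+\beta)N/2\}.
\]
Put $\ell=\ln(N/u)$, so that $\ell\ge\ell_0:=\ln(2/(1+\beta))$.

A slot has all its literals in a given set of $u$ literals with probability at most $(u/(2N-2K))^K\le2(u/(2N))^K$. The expected number of configurations is thus at most
\[
 \binom{2N}u\binom Mm\left[2\left(\frac u{2N}\right)^K\right]^m
 \le\left(\frac{2eN}u\right)^u\left[\frac{2eN}m\,e^{-K\ell}\right]^m.
\]
The first factor on the right is at most $e^{2w(\ell+2)}$. Since $u/m\le K$, the bracket is at most $2eKe^{-(K-1)\ell}\le e^{-K\ell/2}$. As $Km\ge Dw$ and $D=6+8/\ell_0$, the product is at most
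\[
 \exp\{2w(\ell+2)-Dw\ell/2\}\le e^{-w\ell_0}.
\]
The sum over $w\ge K/2$ is $o(1)$.
\end{proof}

\end{document}
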